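# The Approximation Threshold of Distributed $\mathcal H_2$ Optimal Control by Static Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed $\mathcal H_2$ control of identical stabilizable linear agents in standard form, coupled by a static diffusive protocol over a connected undirected graph. We first give a design based on one Riccati inequality of the size of a single agent. Its condition is weaker than those of Jiao, Trentelman and Camlibel (2018). It is also necessary up to an explicit factor $\rho$ determined by the Laplacian spectrum: if some protocol has cost below $\gamma$, the design yields one with cost below $\rho\gamma$. We then prove that $\rho$ is the exact threshold for efficient design. Fix any such graph with rational weights, and consider rational agents with positive definite state weight and disturbance covariance. Every factor larger than $\rho$ can be attained in polynomial time, whereas attaining any factor in $[1,\rho)$ is strongly NP-hard, even for single-input agents. For three agents on an unweighted path, $\rho=4/3$.

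## 1. Introduction

Identical linear agents can be synchronized by feeding the differences between neighboring states through one common gain. Finding such a gain is easy. A linear quadratic regulator remains stabilizing when multiplied by any number above $1/2$ (Safonov and Athans (1977)), so a suitable multiple of it works for all nonzero Laplacian eigenvalues at once (Tuna (2008), Li et al. (2010)). Finding the *best* common gain is a non-convex problem, and much of the literature therefore aims at suboptimal gains.

Suboptimal designs for linear quadratic costs were given by Borrelli and Keviczky (2008) and Jiao et al. (2020a), and $\mathcal H_2$ performance regions were studied by Li et al. (2011). The work closest to the present paper is Jiao et al. (2018). Its two main theorems produce a gain with $\mathcal H_2$ cost below a given bound, provided that a Riccati inequality has a sufficiently small solution. The approach was extended to dynamic output feedback by Jiao et al. (2020b) and to heterogeneous agents by Jiao et al. (2020c). These Riccati conditions are sufficient only. To our knowledge, it has not been determined how close to the optimum an efficient design can get.

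A separate line of research concerns the complexity of controller design (Blondel and Tsitsiklis (1997)). Unconstrained static output feedback stabilization was recently shown to be NP-hard by Löfberg (2026) and Ahmadi et al. (2026); see also Barkai and Shames (2026) and Liu (2026). These results do not settle the distributed problem, in which the full relative state is available and a synchronizing gain always exists.

This paper determines the best approximation factor for each graph. We keep the setting of Jiao et al. (2018): identical stabilizable agents in standard form, a connected undirected graph, and static diffusive protocols. With $\lambda_2\le\dots\le\lambda_N$ the nonzero Laplacian eigenvalues, the factor is

$$
\rho=\frac{1}{\lambda_2+\dots+\lambda_N}\ \min_{c>1/(2\lambda_2)}\ \sum_{i=2}^N\frac{c^2\lambda_i^3}{2c\lambda_i-1}. \tag{1}
$$

There are two main results.

1. We give a Riccati design that comes within the factor $\rho$ of every achievable cost bound (Theorem 10). It certifies every bound that the two theorems of Jiao et al. (2018) certify, and on star graphs it can certify bounds that are smaller by a factor of order $N$.
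2. For each fixed graph with rational weights, and rational agents with positive definite state weight and disturbance covariance, every factor above $\rho$ is attainable in polynomial time and every factor in $[1,\rho)$ is strongly NP-hard (Theorem 13). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method, Riccati-based or not, has a better worst-case factor.

The first result is a quantitative form of the gain margin argument. Most of the work goes into the second. It uses two known ideas: placing constraints in separate frequency bands, as in Löfberg (2026), and the insensitivity of high-gain loops (Young et al. (1977)).

Section 2 fixes the notation and Section 3 states the problem. Section 4 studies a single system whose feedback gain is multiplied by a scalar. Section 5 applies these results to networks, and Section 6 contains closing remarks.

## 2. Preliminaries

### 2.1 Notation

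We write $\mathbb C_+$ for the open right half-plane, $\overline{\mathbb C}_+$ for its closure, and $\mathrm i$ for the imaginary unit. Inequalities between symmetric matrices refer to definiteness. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the $\mathcal H_2$ norm of a stable, strictly proper transfer matrix by $\|\cdot\|_2$. Thus $\|1/(s+a)\|_2^2=1/(2a)$ for $a>0$. If $T$ is such a transfer matrix, the Cauchy–Schwarz inequality applied to the Laplace integral gives

$$
\sqrt{2s}\,\|T(s)\|\le\|T\|_2\qquad\text{for all real } s>0. \tag{2}
$$

Complexity statements refer to the Turing model. A problem is *strongly NP-hard* if it remains NP-hard when all numerators and denominators in the data are bounded by a polynomial in the size of the instance.

### 2.2 Graph Theory

All graphs are simple, undirected, weighted and connected, with $N\ge2$ nodes and adjacency matrix $[a_{ij}]$. The Laplacian is $\mathcal L=RWR^\top$, where $R$ is an incidence matrix and $W$ is the diagonal matrix of edge weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Put $\tau=\operatorname{tr}\mathcal L$ and

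$$
\varphi(k)=\frac{k^2}{2k-1}=1+\frac{(k-1)^2}{2k-1},\qquad k>\tfrac12 .
$$

This function is strictly convex and tends to infinity at both ends of its domain. Hence the minimum in (1) is attained at a unique point $c_*$, and

$$
\rho\tau=\sum_{i=2}^N\lambda_i\varphi(c_*\lambda_i).
$$

We have $\rho\ge1$, with equality exactly when $\lambda_2=\lambda_N$, that is, for complete graphs with equal weights. The choice $c=(\lambda_2+\lambda_N)/(2\lambda_2\lambda_N)$ shows that $\rho\le(\lambda_2+\lambda_N)^2/(4\lambda_2\lambda_N)$. The unweighted path on three nodes has $\lambda_2=1$, $\lambda_3=3$, $c_*=2/3$ and $\rho=4/3$.

## 3. Problem Formulation

The agents are

$$
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad z_i=Cx_i+Du_i,\qquad i=1,\dots,N, \tag{3}
$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Throughout, $(A,B)$ is stabilizable and the data are in *standard form*: $D^\top C=0$ and $D^\top D=I$. We call the agents *nondegenerate* if in addition $C^\top C>0$ and $EE^\top>0$. This last property is used only in the complexity statements.

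The protocol is $u_i=K\sum_j a_{ij}(x_i-x_j)$, or, in stacked variables,

$$
u=(\mathcal L\otimes K)x. \tag{4}
$$

**Definition 1.** The gain $K$ is *synchronizing* if, for $d=0$, all solutions of (3)–(4) satisfy $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j$.

For a synchronizing gain, let $J(K)$ be the squared $\mathcal H_2$ norm of the closed loop from $d$ to the weighted disagreement $\zeta=(W^{1/2}R^\top\otimes I)z$. For all other gains put $J(K)=\infty$. Let $J^*=\inf_KJ(K)$.

**Problem 2.** Fix a graph and a factor $r\ge1$. Given agents (3) and a number $\gamma>J^*$, find a gain $K$ with $J(K)<r\gamma$.

For $r=1$, this asks us to solve the suboptimal control problem of Jiao et al. (2018) whenever it has a solution. To find out for which $r$ the problem is tractable, we first look at one agent in isolation.

## 4. Suboptimal $\mathcal H_2$ Control for Linear Systems with a Scaled Gain

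Consider the system $\dot x=Ax+Bu+Ed$, $z=Cx+Du$ with feedback $u=Fx$. Put

$$
f(F)=\|(C+DF)(sI-A-BF)^{-1}E\|_2^2
$$

if $A+BF$ is Hurwitz, and $f(F)=\infty$ otherwise. Let $f^*=\inf_Ff(F)$. We first bound the growth of $f$ when a Riccati gain is scaled. We then construct systems for which it is hard to decide whether this growth can be avoided.

### 4.1 $\mathcal H_2$ Performance Analysis for Scaled Riccati Gains

The following test is standard; see Jiao et al. (2018, Section 4.1).

**Lemma 3.** *We have $f(F)<\gamma$ if and only if some $P\ge0$ satisfies $\operatorname{tr}(E^\top PE)<\gamma$ and*

$$
(A+BF)^\top P+P(A+BF)+C^\top C+F^\top F<0. \tag{5}
$$

We apply it with a different multiple of one matrix for each scaling of the gain.

**Theorem 4.** *For $\alpha>0$, consider the Riccati inequality*

$$
A^\top P+PA-\alpha PBB^\top P+C^\top C<0. \tag{6}
$$

*(i) If $P\ge0$ satisfies (6) and $k>\alpha/2$, then*

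$$
f(-kB^\top P)\le\max\Big\{1,\frac{k^2}{2k-\alpha}\Big\}\operatorname{tr}(E^\top PE).
$$

*(ii) If $f^*<\gamma$, then (6) with $\alpha=1$ has a solution $P\ge0$ with $\operatorname{tr}(E^\top PE)<\gamma$.*

**Proof.** (i) Let $p$ denote the maximum. With $F=-kB^\top P$ and with $pP$ in place of $P$, the left side of (5) equals

$$
p\big(A^\top P+PA-\alpha PBB^\top P+C^\top C\big)-(p-1)C^\top C-\big(p(2k-\alpha)-k^2\big)PBB^\top P .
$$

This matrix is negative definite, so Lemma 3 gives the claim.

(ii) Take $F$ with $f(F)<\gamma$, and $P$ as in Lemma 3. The left side of (5) is the left side of (6), with $\alpha=1$, plus $(F+B^\top P)^\top(F+B^\top P)$. ∎

Every solution $P\ge0$ of (6) is positive definite, since $Px=0$ with $x\ne0$ would give $\|Cx\|^2<0$. The next example shows that the loss caused by scaling is unavoidable for some systems and avoidable for others.

**Example 5.** For the scalar system $\dot y=y+u+d$, $z=u$, we have

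$$
f(-k)=\frac{k^2}{2(k-1)}=2\varphi(k/2),\qquad k>1, \tag{7}
$$

and $f^*=2$ is attained by $u=-2y$. Now add a state $\dot\xi=-\xi+(u+2y)$, which records the deviation from this optimal law. The feedback $u=-g\xi$ with $g>1$ has cost $2+2/(g-1)$. For large $g$, the cost is close to $2$ and is hardly affected by scaling.

### 4.2 Linear Systems That Encode Satisfiability

We replace the extra state of Example 5 by a larger system subject to disturbances. It can play the role of $\xi$ only if a given formula is satisfiable.

A *formula* consists of variables $1,\dots,\ell$ and a set of clauses, each a three-element subset of $\{1,\dots,\ell\}$. It is *satisfiable* if some set $S$ of variables meets every clause in exactly one element. Deciding this is the positive one-in-three satisfiability problem, which is NP-complete (Schaefer (1978)).

Each variable will be represented by a shifted copy of one fixed function. Let $\mathbb D=\{s:|s-1|<1\}\subset\mathbb C_+$.

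**Lemma 6.** *There are an integer $\nu\ge1$ and a number $\delta_0\in(0,2^{-\nu}]$ such that*

$$
\psi(s)=\Big(1+\frac{s-1}{2(s+1)^2}\Big)^{\nu}
$$

*has the following properties.*

*(i) On $\overline{\mathbb C}_+$ we have $|\psi(s)|\ge2^{-\nu}$ and $|\psi(s)-1|\le2^\nu/|s+1|$.*

*(ii) If $a,a'$ are real with $|a|,|a'|\in[1/5,2]$, and $\chi$ is holomorphic on $\mathbb D$ with $|\chi|\le\delta_0$, then $a\psi+a'+\chi$ has a zero in $\mathbb D$.*

**Proof.** Write $\psi=\psi_1^\nu$. On $\overline{\mathbb C}_+$ we have $|\psi_1(s)-1|\le1/(2|s+1|)\le1/2$, which gives (i) for every $\nu$.

The principal logarithm of $\psi_1$ is holomorphic and nonconstant on $\mathbb D$, and it vanishes at $1$. By the open mapping theorem, its image contains a disk around $0$. We may therefore fix $\nu$ so large that $\psi(\mathbb D)$ contains the annulus $1/10\le|w|\le10$. Then each function $a\psi+a'$ with $a,a'$ as in (ii) is nonconstant and has a zero in $\mathbb D$.

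If no $\delta_0$ satisfied (ii), compactness of the set of pairs $(a,a')$ would make one of these functions a uniform limit of holomorphic functions without zeros in $\mathbb D$. This contradicts Hurwitz's theorem. ∎

The numbers $\nu$ and $\delta_0$ are absolute constants. The next lemma turns a formula into a question about zeros, with polynomial margins in both cases.

**Lemma 7.** *From a formula one can compute in polynomial time an integer $M=O(\ell^4)$, a Hurwitz matrix $A_0$ of size at most $M$, a standard unit vector $b$ and a matrix $G$ with the properties below. All entries are ratios of integers bounded by a polynomial in $\ell$.*

*Write $\Phi(s)=(sI-A_0)^{-1}$ and, for real $h$, $H_h(s)=h^\top\Phi(s)b$. Then*

$$
\|A_0\|\le M,\qquad\|G\|\le M,\qquad\|\Phi(s)\|\le\frac{M}{|s+1|}\quad\text{on }\overline{\mathbb C}_+ . \tag{8}
$$

*(i) If the formula is satisfiable, there is an $h$ with $G^\top h=0$, $h^\top b=1$, $\|h\|\le M$ and $|(s+1)H_h(s)|\ge1/M$ on $\overline{\mathbb C}_+$.*

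*(ii) Suppose it is not satisfiable. If $\chi$ is bounded and holomorphic on $\mathbb C_+$, and $H_h+\chi$ has no zero in $\mathbb C_+$, then*

$$
\|h\|\le M\big(\|G^\top h\|+\sup\nolimits_{\mathbb C_+}|\chi|\big).
$$

**Proof.** *Construction.* Let $(A_\psi,b_\psi)$ be the observer canonical realization of $2(\psi-1)$, with the first state as output. It is rational, and $A_\psi$ has characteristic polynomial $(s+1)^{2\nu}$. Put $\Omega=\lceil2^{\nu+3}/\delta_0\rceil\,\ell$ and $\omega_j=j\Omega$. Let $\dot\xi=A_0\xi+bv$ be the real system obtained from

$$
\dot\xi_0=-\xi_0+v,\qquad\dot w_j=(A_\psi+\mathrm i\omega_jI)w_j+b_\psi\xi_0,\qquad j=1,\dots,\ell,
$$

by splitting each $w_j\in\mathbb C^{2\nu}$ into its real and imaginary parts. Its dimension is $1+4\nu\ell$.

Call $\xi_0$ and the first entries of $\operatorname{Re}w_1,\dots,\operatorname{Re}w_\ell$ the *marked* coordinates. Denote the corresponding entries of a vector $h$ by $h_0,h_1,\dots,h_\ell$. Define $G$ by requiring that $G^\top h$ list all unmarked entries of $h$, followed by $h_{j_1}+h_{j_2}+h_{j_3}-h_0$ for each clause $\{j_1,j_2,j_3\}$.

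*Bounds.* We have $\|A_0\|=O(\ell^2)$ and $\|G\|=O(\ell^2)$. The diagonal block of $A_0$ belonging to $w_j$ is unitarily similar to $\operatorname{diag}(A_\psi+\mathrm i\omega_jI,A_\psi-\mathrm i\omega_jI)$. Its resolvent is therefore bounded on $\overline{\mathbb C}_+$ by an absolute constant. The blocks are coupled only through the first column of $A_0$, so $\|\Phi(s)\|=O(\ell)$ there. The identity

$$
(s+1)\Phi(s)=I+(I+A_0)\Phi(s) \tag{9}
$$

now gives $\|\Phi(s)\|\le M_0/|s+1|$ with $M_0=O(\ell^3)$. We take $M$ to be $\ell^4$ times a sufficiently large absolute integer. Then (8) holds.

If the unmarked entries of $h$ vanish, then

$$
(s+1)H_h(s)=h_0+\sum_{j=1}^\ell\sum_{\pm}h_j\big(\psi(s\pm\mathrm i\omega_j)-1\big). \tag{10}
$$

For $s\in\overline{\mathbb C}_+$, at most one of the $2\ell$ arguments $s\pm\mathrm i\omega_j$ has imaginary part of modulus less than $\Omega/2$. Call the other terms of the sum *remote*. If all $|h_j|\le1$, Lemma 6(i) bounds their total contribution by $2\ell\cdot2^{\nu+1}/\Omega\le\delta_0/2$.

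*Part (i).* Let $S$ satisfy the formula. Put $h_0=1$, put $h_j=1$ for $j\in S$, and let all other entries be zero. Then $G^\top h=0$ and $h^\top b=1$. The right side of (10) is within $\delta_0/2$ of either $1$ or a value of $\psi$ on $\overline{\mathbb C}_+$. Its modulus is therefore at least $2^{-\nu-1}\ge1/M$.

*Part (ii).* We may assume $h\neq0$ and scale $h$ and $\chi$ so that the largest modulus of an entry of $h$ is $1$. Then $\|h\|=O(\sqrt\ell)$. Put

$$
\delta=\|G^\top h\|+\sup|\chi|,\qquad\delta_1=\min\Big\{\frac15,\ \frac{\delta_0}{2(M_0+\ell\Omega+3)}\Big\}.
$$

Since $1/\delta_1=O(\ell^3)$, it suffices to prove $\delta\ge\delta_1$. Suppose that $\delta<\delta_1$. The unmarked part of $h$ has norm at most $\delta$, so $\max_{0\le j\le\ell}|h_j|=1$.

Fix $j\ge1$. For $s\in\mathbb D$ and $s'=s+\mathrm i\omega_j$, equation (10) gives

$$
(s'+1)\big(H_h(s')+\chi(s')\big)=h_j\psi(s)+(h_0-h_j)+\chi_j(s),
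$$

where $\chi_j$ is holomorphic and

$$
|\chi_j|\le\delta_0/2+M_0\delta+(\ell\Omega+3)\delta\le\delta_0 .
$$

The three terms in this bound come from the remote terms, the unmarked entries and $\chi$, respectively. The left side of the preceding equation has no zero for $s\in\mathbb D$. By Lemma 6(ii), either $|h_j|<1/5$ or $|h_j-h_0|<1/5$.

Some marked entry has modulus $1$, so it follows that $|h_0|>4/5$. Let $S=\{j\ge1:|h_j-h_0|<1/5\}$. If a clause meets $S$ in $q$ elements, its entry of $G^\top h$ shows that

$$
|q-1|\,|h_0|\le3/5+\delta<4/5.
$$

Hence $q=1$ for every clause, and the formula is satisfiable. This is a contradiction. ∎

We now attach this system, on a slow time scale, to the scalar system of Example 5. For a satisfiable formula, the cost can be kept near $2$ over a wide range of scalings. For an unsatisfiable one, the scalar law (7) is essentially a lower bound.

**Theorem 8.** *Fix an integer $V\ge2$. From a formula one can compute in polynomial time a stabilizable, nondegenerate, single-input system in standard form with the properties below. Its entries are ratios of integers bounded by a polynomial in $\ell$.*

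*(i) If the formula is satisfiable, there is a gain $F_0$ such that $f(\lambda F_0)\le2+1/V$ for all $\lambda\in[1,V]$.*

*(ii) Suppose it is not satisfiable. Let $F$ be any gain with $f(F)\le V$, and let $-k$ be its first entry. Then $k>1$ and $f(F)\ge2(1-1/V)\,\varphi(k/2)$.*

**Proof.** *Construction.* Take $M,A_0,b,G$ from Lemma 7 and put

$$
\varepsilon=(2VM)^{-10},\qquad\eta=\varepsilon^3,\qquad\mu=\varepsilon^{16}.
$$

With $E_0=\operatorname{diag}(1,\varepsilon^2G)$, define

$$
A=\begin{pmatrix}1&0\\2\eta b&\eta A_0\end{pmatrix},\quad
B=\begin{pmatrix}1\\\eta b\end{pmatrix},\quad
E=\begin{pmatrix}E_0&\mu I\end{pmatrix},\quad
C=\begin{pmatrix}\mu I\\0\end{pmatrix},\quad
D=\begin{pmatrix}0\\1\end{pmatrix}.
$$

This system is nondegenerate and in standard form, and its entries have the stated size.

Write a gain as $F=-(k,\ h^\top)$ and put $\tilde F=(2-k,\ -h^\top)$. Then $A+BF=A_1+B\tilde F$, where $A_1=\operatorname{diag}(-1,\eta A_0)$ is Hurwitz. In particular, $(A,B)$ is stabilizable. Throughout the proof, let $\sigma=s/\eta$. Define

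$$
\Delta(s)=1-\tilde F(sI-A_1)^{-1}B=\frac{s-1+k}{s+1}+H_h(\sigma). \tag{11}
$$

Since $\det(sI-A-BF)=\det(sI-A_1)\Delta(s)$, the gain is stabilizing if and only if $\Delta$ has no zero in $\overline{\mathbb C}_+$. With $T(s)=(sI-A-BF)^{-1}$, we also have

$$
\hat v(s):=\tilde FT(s)E_0=\frac1{\Delta(s)}\Big(\frac{2-k}{s+1},\ \ -\frac1\varepsilon\,h^\top\Phi(\sigma)G\Big). \tag{12}
$$

Let $F$ be stabilizing. Along an undisturbed closed-loop trajectory, the first state $y$ satisfies $\dot y=y+u$. The signal $v=\tilde Fx=u+2y$ therefore satisfies $u^2=v^2-2\frac{d}{dt}y^2$. Integrate this identity with each column of $E_0$ as initial state and add the results. This gives $\|FTE_0\|_2^2=2+\|\hat v\|_2^2$, and hence

$$
f(F)=2+\|\hat v\|_2^2+\mu^2\big(\|FT\|_2^2+\|TE\|_2^2\big). \tag{13}
$$

*Part (i).* Let $\bar h$ be the vector of Lemma 7(i), and write $H=H_{\bar h}(\sigma)$. Put $F_0=-(0,\ \varepsilon^{-4}\bar h^\top)$. For $F=\lambda F_0$ we have $k=0$ and $h=g\bar h$, where $\varepsilon^{-4}\le g\le V\varepsilon^{-4}$. The pointwise estimates below hold for all $s\in\overline{\mathbb C}_+$.

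From $\sigma H=1+\bar h^\top A_0\Phi(\sigma)b$ and Lemma 7 we obtain $|1/H-\sigma|\le M^4$. By (11),

$$
\frac{\Delta(s)}{H}-(\sigma+g)=-\frac{2\sigma}{s+1}+\frac{s-1}{s+1}\Big(\frac1H-\sigma\Big).
$$

The right side has modulus at most $2/\eta+M^4\le g/2\le|\sigma+g|/2$. Therefore

$$
|\Delta(s)|\ge\frac{|\sigma+g|}{2M|\sigma+1|}\ge\frac1{2M}, \tag{14}
$$

and $F$ is stabilizing.

Since $\bar h^\top G=0$, (8) and (9) give $\|\bar h^\top\Phi(\sigma)G\|\le2M^4/|\sigma+1|^2$. By (14), the two blocks of $\hat v(s)$ are thus bounded in norm by

$$
\frac{4M|s+\eta|}{|s+1|\,|s+\eta g|}\le\frac{4M}{|s+\eta g|}
\qquad\text{and}\qquad
\frac{4M^5}{\varepsilon|\sigma+1|}=\frac{4M^5\varepsilon^2}{|s+\eta|},
$$

respectively. As $\eta g\ge1/\varepsilon$, we get $\|\hat v\|_2^2\le8M^2\varepsilon+8M^{10}\varepsilon$.

It remains to bound the last term of (13). With $T_1=(sI-A_1)^{-1}$ we have $T=T_1+T_1B\tilde FT_1/\Delta$. Moreover, $\|T_1(s)\|\le M/|s+\eta|$, $\|B\|\le2$ and $\|\tilde F\|\le2gM$. Hence

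$$
\|T(s)\|\le\frac{9gM^4}{\eta|s+\eta|}\le\frac{\varepsilon^{-8}}{|s+\eta|}.
$$

The state dimension is at most $M+1\le1/\varepsilon$, so $\|T\|_2^2\le\varepsilon^{-20}$. Also $\|F\|^2+\|E\|^2\le\varepsilon^{-10}$. The last term of (13) is therefore at most $\varepsilon^2$, and

$$
f(F)\le2+17M^{10}\varepsilon\le2+1/V.
$$

*Part (ii).* Let $f(F)\le V$. Then $F$ is stabilizing, and $\|\hat v\|_2^2\le V$ by (13). Put $\Gamma=\eta M\|h\|$. For real $s>0$, (8) gives $|H_h(\sigma)|\le\Gamma/s$. Applying (2) to the first entry of (12), we obtain

$$
\sqrt{2s}\,|2-k|\le\|\hat v\|_2\Big(|s-1+k|+\Gamma\,\frac{s+1}{s}\Big),\qquad s>0. \tag{15}
$$

We first show that $\Gamma$ is small. At $s=2V$, (15) gives $2|2-k|\le2V+|k|+2\Gamma$, so

$$
|k|\le4V(1+\Gamma). \tag{16}
$$

In particular, $|\Delta(1)|\le|k|/2+\Gamma\le3V(1+\Gamma)$. Applying (2) at $s=1$ to the second block of (12) now gives

$$
\|h^\top\Phi(1/\eta)G\|\le3V^2\varepsilon(1+\Gamma).
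$$

Since $I=\eta^{-1}\Phi(1/\eta)-A_0\Phi(1/\eta)$ and $\|\Phi(1/\eta)\|\le\eta M$, it follows that

$$
\|G^\top h\|\le3V^2\varepsilon^{-2}(1+\Gamma)+M^2\Gamma. \tag{17}
$$

By stability and (11), Lemma 7(ii) applies with $\chi(\sigma)=(\eta\sigma-1+k)/(\eta\sigma+1)$, for which $\sup|\chi|\le1+|k|$. Together with (16) and (17), it yields

$$
\Gamma\le\varepsilon^3M^2\big(3V^2\varepsilon^{-2}+M^2+5V\big)(1+\Gamma)\le7V^2M^2\varepsilon\,(1+\Gamma).
$$

Put $\theta=1/(8V^2)$. By the choice of $\varepsilon$, we conclude that $\Gamma\le14V^2M^2\varepsilon\le\theta^2/2$.

Now use (15) at $s=|k-1|+\theta$, where $\Gamma(s+1)/s\le\theta$. If $k\le1$, then $s-1+k=\theta$, and we get $\|\hat v\|_2^2\ge1/(2\theta)>V$, which is impossible. Hence $k>1$. The bracket in (15) is then at most $2s$, so

$$
V\ge\|\hat v\|_2^2\ge\frac{(2-k)^2}{2s}. \tag{18}
$$

We have $s\ge1/(8V)$. This is clear if $k\ge3/2$, and it follows from (18) otherwise. Thus $(k-1)/s=1-\theta/s\ge1-1/V$. By (13) and (18),

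$$
f(F)\ge2+\Big(1-\frac1V\Big)\frac{(2-k)^2}{2(k-1)}\ge\Big(1-\frac1V\Big)\frac{k^2}{2(k-1)}=2\Big(1-\frac1V\Big)\varphi(k/2).\qquad∎
$$

## 5. Distributed Suboptimal $\mathcal H_2$ Control for Multi-Agent Systems

We return to the network. The link with Section 4 is the modal decomposition proved by Jiao et al. (2018, Section 5). In our notation, it reads as follows.

**Lemma 9.** *A gain $K$ is synchronizing if and only if $A+\lambda_iBK$ is Hurwitz for $i=2,\dots,N$. Moreover,*

$$
J(K)=\sum_{i=2}^N\lambda_i\,f(\lambda_iK). \tag{19}
$$

For $\alpha>0$ and $c>\alpha/(2\lambda_2)$, define

$$
\beta(\alpha,c)=\sum_{i=2}^N\lambda_i\max\Big\{1,\frac{c^2\lambda_i^2}{2c\lambda_i-\alpha}\Big\}.
$$

Since $\varphi\ge1$, we have $\beta(1,c_*)=\rho\tau$. The first main result is a design method together with a converse.

**Theorem 10.** *Consider stabilizable agents (3) in standard form on a connected undirected graph, and let $\gamma>0$.*

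*(i) Let $\alpha>0$ and $c>\alpha/(2\lambda_2)$. Then (6) has a solution $P\ge0$. If such a solution satisfies*

$$
\beta(\alpha,c)\operatorname{tr}(E^\top PE)<\gamma, \tag{20}
$$

*then $K=-cB^\top P$ is synchronizing and $J(K)<\gamma$.*

*(ii) If $J^*<\gamma$, then (6) with $\alpha=1$ has a solution $P\ge0$ with $\operatorname{tr}(E^\top PE)<\gamma/\tau$. For every such $P$, the gain $K=-c_*B^\top P$ is synchronizing and $J(K)<\rho\gamma$.*

*In particular, $\tau f^*\le J^*\le\rho\tau f^*$.*

**Proof.** (i) A solution exists because $(A,\sqrt\alpha B)$ is stabilizable. Apply Theorem 4(i) with $k=c\lambda_i$ for $i=2,\dots,N$. Each $f(\lambda_iK)$ is finite, and (19) gives $J(K)\le\beta(\alpha,c)\operatorname{tr}(E^\top PE)$.

(ii) By (19), $J^*\ge\tau f^*$. Hence $f^*<\gamma/\tau$, and Theorem 4(ii) provides $P$. Now apply (i) with $\alpha=1$, $c=c_*$ and $\rho\gamma$ in place of $\gamma$.

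The last step works for every $\gamma>\tau f^*$, which gives $J^*\le\rho\tau f^*$. ∎

For the scalar agent of Example 5, (7) and (19) give $J^*=2\rho\tau=\rho\tau f^*$. The upper bound is therefore attained on every graph.

We next compare Theorem 10 with the two design theorems of Jiao et al. (2018). Taken together, these choose $0<\hat c<2/\lambda_N^2$, put $\hat\alpha=\min_{i\ge2}(2\hat c\lambda_i-\hat c^2\lambda_i^3)$, and require a matrix $\hat P\ge0$ with

$$
A^\top\hat P+\hat PA-\hat\alpha\hat PBB^\top\hat P+\lambda_NC^\top C<0,\qquad(N-1)\operatorname{tr}(E^\top\hat PE)<\gamma. \tag{21}
$$

Their gain is $-\hat cB^\top\hat P$. The two theorems correspond to the minimum being attained at $i=2$ and at $i=N$.

**Proposition 11.** *If (21) holds, then the conditions of Theorem 10(i) hold with the same $\gamma$ and the same gain. For the scalar agent of Example 5 on the unweighted star with $N\ge3$ nodes, (21) requires $\gamma>(N-1)N^2/2$, whereas Theorem 10(i) applies with $\gamma=2N^2$.*

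**Proof.** Put $P=\hat P/\lambda_N$, $c=\lambda_N\hat c$ and $\alpha=\lambda_N\hat\alpha$. The gain is unchanged and (6) holds. The definition of $\hat\alpha$ gives $2c\lambda_i-\alpha\ge c^2\lambda_i^3/\lambda_N>0$. Hence each term of $\beta(\alpha,c)$ is at most $\lambda_N$, and (20) follows from (21).

The star has nonzero eigenvalues $1,\dots,1,N$. Thus $\hat\alpha<2\hat c<4/N^2$, and (21) forces $\hat P>2/\hat\alpha>N^2/2$. On the other hand, every $P>2$ solves (6) with $\alpha=1$, and $\beta(1,1)=N-2+N^3/(2N-1)<N^2$. ∎

**Remark 12.** The sufficient condition carries over to the observer-based protocol of Jiao et al. (2020b). There the agents measure $C_1x_i+D_1d_i$, with $D_1E^\top=0$ and $D_1D_1^\top=I$, and $Q>0$ satisfies $AQ+QA^\top-QC_1^\top C_1Q+EE^\top<0$. By Lemma 6 of that paper, the gains $K$ and $QC_1^\top$ give synchronization and cost below $\gamma$ if there are solutions $P_i>0$ of (5) with $F=\lambda_iK$ such that

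$$
\sum_{i=2}^N\lambda_i\operatorname{tr}(C_1QP_iQC_1^\top)+\tau\operatorname{tr}(CQC^\top)<\gamma .
$$

For $K=-cB^\top P$, take the multiples of $P$ used in the proof of Theorem 4. The sum then equals $\beta(\alpha,c)\operatorname{tr}(C_1QPQC_1^\top)$. By the substitution in Proposition 11, the resulting condition is implied by that of their Theorem 7.

The second main result shows that the factor $\rho$ in Theorem 10 is the limit for efficient design methods in general.

**Theorem 13.** *Fix a connected undirected graph with rational weights and a rational number $r\ge1$. Consider rational $\gamma$ and rational, stabilizable, nondegenerate agents in standard form.*

*(i) If $r>\rho$, Problem 2 can be solved in polynomial time.*

*(ii) If $r<\rho$, it is strongly NP-hard to distinguish $J^*<\gamma$ from $J^*>r\gamma$, even for single-input agents. Consequently, Problem 2 has no polynomial-time or pseudo-polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.*

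**Proof.** (i) Fix rational numbers $c>1/(2\lambda_2)$ and $\theta\in(0,1)$ with $\beta(1,c)<\theta^2r\tau$. They depend only on the graph and on $r$. Put $\gamma_0=\gamma/\tau$, and let $\mathcal X$ be the convex set of symmetric matrices $X$ with

$$
X>0,\qquad AX+XA^\top-BB^\top+XC^\top CX<0,\qquad\operatorname{tr}(E^\top X^{-1}E)<\gamma_0/\theta^2. \tag{22}
$$

For $X\in\mathcal X$, Theorem 10(i) with $\alpha=1$ and $P=X^{-1}$ gives $J(-cB^\top X^{-1})<r\gamma$. It therefore suffices to find a point of $\mathcal X$.

The ellipsoid method does so in polynomial time, provided that $\mathcal X$ has a polynomial-time separation procedure, lies in a ball of radius $2^{\rm poly}$ about the origin, and contains a ball of radius $2^{-\rm poly}$ (Grötschel et al. (1988, Chapter 3)). Here $\rm poly$ denotes a polynomial in the input length. We check these three requirements.

Symmetric Gaussian elimination tests the matrix inequalities in (22) and, if one fails, produces a vector on which it fails. Any violation of (22) thus gives a violated scalar convex inequality, whose gradient provides a separating hyperplane.

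By nondegeneracy and rationality, there is an $a\ge2^{-\rm poly}$ with $C^\top C\ge aI$ and $EE^\top\ge aI$. Testing the second inequality in (22) on a top eigenvector of $X$ gives $a\|X\|^2<2\|A\|\|X\|+\|B\|^2$. This yields the outer ball.

For the inner ball, take $P$ from Theorem 10(ii) and put $X_0=P^{-1}$. Then $X_0\in\mathcal X$ and $X_0\ge(a/\gamma_0)I$. At $X=\theta X_0$, the second expression in (22) is at most

$$
-\theta(1-\theta)X_0C^\top CX_0\le-\theta(1-\theta)a^3\gamma_0^{-2}I,
$$

and the trace is less than $\gamma_0/\theta$. All three inequalities thus hold at $\theta X_0$ with margin $2^{-\rm poly}$. Their left sides have Lipschitz constants at most $2^{\rm poly}$ within distance $\theta a/(2\gamma_0)$ of this point. This yields the inner ball.

(ii) Fix an integer $V\ge2\rho\tau/\lambda_2$ such that $(1-1/V)\rho>(1+1/V)r$. Then $V\ge2$ and $V\ge\lambda_N/\lambda_2$. Given a formula, take the system of Theorem 8 as the agent and put $\gamma=2\tau(1+1/V)$.

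Suppose that the formula is satisfiable, and let $K=F_0/\lambda_2$. By (19) and Theorem 8(i),

$$
J^*\le J(K)\le\tau(2+1/V)<\gamma .
$$

Suppose that it is not satisfiable. Let $K$ be any gain, with first entry $-k$. If $f(\lambda_iK)>V$ for some $i\ge2$, then $J(K)>\lambda_2V\ge2\rho\tau$. Otherwise Theorem 8(ii) applies to every $\lambda_iK$. It gives $k/2>1/(2\lambda_2)$ and, by (1),

$$
J(K)\ge2\Big(1-\frac1V\Big)\sum_{i=2}^N\lambda_i\varphi(\lambda_ik/2)\ge2\Big(1-\frac1V\Big)\rho\tau .
$$

Hence $J^*\ge2(1-1/V)\rho\tau>r\gamma$. All numerators and denominators in the instance are polynomially bounded, so the distinction is strongly NP-hard.

Finally, suppose that Problem 2 has a pseudo-polynomial algorithm. Run it on this instance up to its time bound, and accept if it returns a gain with $J(K)<r\gamma$. This test takes polynomial time: in the coordinates $x_i-x_N$ the network has rational data, so stability and cost are determined by rational Lyapunov equations. The procedure accepts exactly the satisfiable formulas, which gives $\mathrm P=\mathrm{NP}$. ∎

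Taking $r=1$ shows that deciding whether the suboptimal control problem of Jiao et al. (2018) has a solution is strongly NP-hard on every fixed connected graph with rational weights and $\lambda_2<\lambda_N$. If $\lambda_2=\lambda_N$, then $\rho=1$, and the condition of Theorem 10(i) is necessary and sufficient.

## 6. Conclusion

For identical stabilizable agents in standard form on a connected undirected graph, one Riccati inequality yields a static diffusive protocol within the factor $\rho$ of any achievable $\mathcal H_2$ cost bound. For each fixed rational graph and nondegenerate rational agents, larger factors can be reached in polynomial time and smaller ones are strongly NP-hard.

The hardness result is a worst-case statement, in which the agent dimension grows and the protocol is static. It does not exclude better factors for special classes of agents or for dynamic protocols. At $r=\rho$ the design of Theorem 10 still applies, but we make no claim about its bit complexity.
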